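# A Short Analysis of Active Representation Learning for General Task Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In active representation learning, the learner chooses which source tasks to sample in order to serve a given distribution of target tasks. Chen, Huang, Du, Jamieson and Shi (2023) gave a three-stage algorithm for a continuous task space and bounded its sample complexity in the bilinear model. We give a short, self-contained proof of their theorem. The selected tasks do not depend on the coordinates used for the representation, and in suitable coordinates the estimated source model is exact on the explored tasks. The selection step then reduces to a few lines of linear algebra, and a subspace estimate of constant accuracy suffices. The proof recovers all lower-order terms and target sample requirements, and it improves the leading term by a factor $k^*$, the effective dimension of the target.

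## 1 Introduction

When target data are scarce, a representation can be pretrained on related source tasks. Source data also have a cost, so it matters which tasks are sampled. For linear representations, the passive problem has been studied in depth [4–8]. Active selection among finitely many sources was introduced in [2] and sharpened in [3]. Chen et al. [1] extended it to a ball of source tasks and a distribution of targets. We know of no other proof of their main result, Theorem 4.1 of [1].

That proof has three expensive parts. First, it tracks the distance of the estimated model from the true one, using the convergence rate of alternating minimization [6], and carries these errors through a decomposition of an optimal design objective. Second, it compares each estimated target eigenvector with a true one. This needs a case analysis and the Davis–Kahan theorem. Third, it imports the analysis of non-convex empirical risk minimization (ERM) from [4], which rests on a covering of low-rank models.

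We avoid all three. The error in the source model is absorbed into an invertible $k\times k$ matrix, which cancels when tasks are selected. The selected tasks are handled together as one matrix, so no eigenvectors are compared. Finally, the last ERM involves at most $2k$ tasks, so its rank constraint can be ignored when bounding the noise.

### 1.1 Summary of contributions

- We prove the theorem for the sampling scheme of [1], with its budgets, clipping threshold and final ERM. The only outside tools are standard Gaussian tail bounds and the Eckart–Young theorem. (Appendix A)
- We show that the subspace oracle needs only constant accuracy, and that a single SVD provides it. (Lemma A.2)
- We save a factor $k^*$ in the leading term and weaken the requirement on target data with known task labels. (Section 3.3)

Several ingredients are borrowed. Transferring the ERM error through a linear combination of source tasks follows [4, 2]. The proof sketch in [2] already has the estimated representation on both sides of the equation that defines task relevance. Sample splitting is used as in [6], and first-moment spectral estimators appear in [9, 7, 8]. Rewriting an additive error as a multiplicative one is a standard device of backward error analysis.

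## 2 Preliminary

**Data generation.** A task is a vector $w\in\mathbb R^{d_W}$. Its samples are independent and satisfy
$$y=x^\top\theta_w+\xi,\qquad \theta_w=B_XB_Ww,\qquad \xi\sim\mathcal N(0,\sigma^2),$$
where $\xi$ is independent of $x$. The matrices $B_X\in\mathbb R^{d_X\times k}$ and $B_W\in\mathbb R^{k\times d_W}$ are unknown.

**Data collection protocol.** The learner may sample any source task and knows the target distribution $\nu$. Let the columns of $\dot W\in\mathbb R^{d_W\times d_T}$ be an orthonormal basis of the span of the target space. The learner is given $\dot n_{\rm target}$ samples in total, divided evenly among these $d_T$ tasks. A further $n_{\rm target}$ samples are used for fine-tuning.

**Other notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. For accuracy and confidence parameters $\varepsilon,\delta\in(0,1)$ and a large constant $C$, put
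$$L=C\log\frac{2d_Xd_W}{\varepsilon\delta},\qquad \beta=CL,\qquad D=kd_X+L,\qquad \epsilon_j=2^{-j}.$$
The symbol $\lesssim$ hides factors that depend only on the constants in the assumptions below, and never on $C$. Rounding of budgets is omitted, as it affects the final bounds only by constant factors.

### 2.1 Goals

**Expected excess risk.** Let $\tilde B\in\mathbb R^{d_X\times k}$ be the learned representation, with orthonormal columns. Let $X,\xi$ be the inputs and noise of $n_{\rm target}$ fresh samples. The head fitted to a target $w_0$ is $\hat a_{w_0}=(X\tilde B)^\dagger(X\theta_{w_0}+\xi)$, and
$$\mathrm{ER}=\mathbb E_{w_0\sim\nu}\|\tilde B\hat a_{w_0}-\theta_{w_0}\|^2 .$$
This is the excess squared loss of [4], and it is the quantity bounded in the proof in [1]. The goal is $\mathrm{ER}\le\varepsilon^2$ with few source samples.

The display in Section 2.1 of [1] uses one pooled head and subtracts no baseline, so it cannot tend to zero as written. Pooling the data above gives the head $\mathbb E_{w_0}\hat a_{w_0}$. By Jensen's inequality, its excess risk over the best single linear predictor is at most $\mathrm{ER}$, so our bound covers it too.

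## 3 A theoretical analysis for a benign source space

### 3.1 Assumptions

The assumptions are those of [1], which also treats the noise level as a constant.

**Assumption 3.1 (Task spaces).** The source space is the unit ball of the first $d_S\ge d_W/2$ coordinates. The target space is the unit ball of the column space of $\dot W$.

We identify source tasks with vectors in $\mathbb R^{d_S}$. Let $S$ consist of the first $d_S$ columns of $B_W$, and let $T=B_W\dot W$. These are $B_W^{\rm source}$ and $B_W^{\rm target}$ in [1]. Put $s=\sigma_k(S)$ and $\kappa=\|S\|/s$.

**Assumption 3.2 (Model).** $B_X$ has orthonormal columns, the columns of $B_W$ have norm $\Theta(1)$, and $s\ge1$. The learner knows $\bar\kappa\ge\max\{\kappa,\|T\|\}$ and $0<\underline\sigma\le\min\{s,\sigma_{\min}(T)\}$.

**Assumption 3.3 (Inputs and noise).** For every task, $x\sim\mathcal N(0,I_{d_X})$. The noise level satisfies $\sigma=O(1)$.

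We describe the target by a square root of its second moment:
$$F=\big(\mathbb E_\nu[\dot W^\top w_0w_0^\top\dot W]\big)^{1/2},\qquad A=TF .$$
The matrix $F$ is known, $\|F\|_F\le1$, and $AA^\top=\mathbb E_\nu[B_Ww_0w_0^\top B_W^\top]$. Let $k^*=\operatorname{rank}A\ge1$, and let $(\lambda_i,u_i)_{i\le k^*}$ be the nonzero eigenpairs of $AA^\top$ in decreasing order. As in [1], $W_i^*=S^\dagger u_i\sqrt{\lambda_i}$ is the shortest solution of $Sw=u_i\sqrt{\lambda_i}$. Let $W^*$ have these columns, and put
$$\rho=\|W^*\|=\|S^\dagger A\| .$$
We have $\rho\le\|W^*\|_F$ and $\rho\le\sqrt{\lambda_1}/s=\|SW_1^*\|/s\le\kappa\|W_1^*\|$. Hence
$$\rho^2\le\min\{k^*,\kappa^2\}\max_i\|W_i^*\|^2. \tag{1}$$

### 3.2 Algorithm

The algorithm calls three oracles on per-task data $(X_i,Y_i)$.

- The **subspace oracle** returns $U\in\mathbb R^{d_X\times k}$ with orthonormal columns. It may use any Stage 1 or Stage 2 data that are not currently held out. We call $U$ *adequate* if $\|(I-UU^\top)B_X\|\le1/2$.
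- The **regression oracle** returns the matrix with columns $(X_iU)^\dagger Y_i$. If the tasks have fewer than $16(k+L)$ samples each, it returns zero.
- The **ERM oracle** minimizes $\sum_i\|Y_i-X_i\tilde Ba_i\|^2$ over orthonormal $\tilde B$ and heads $a_i$. We use only that its loss is at most that of the true parameters.

**Algorithm 1** (Algorithm 2 of [1]).

*Stage 1: warm-up.* Set
$$n_0=\beta\bar\kappa^2\Big(k^{5/2}d_X\bar\kappa^2+d_W^{3/2}\underline\sigma^{-2}\sqrt{k+\log(1/\delta)}\Big).$$
Draw $n_0/d_W$ samples from each of $e_1,\dots,e_{d_S}$ and hold out half. Obtain $U_0$ from the subspace oracle, and obtain $\hat S_0$ by regression on the held-out half. Let $V\in\mathbb R^{d_S\times k}$ hold the top $k$ right singular vectors of $\hat S_0$.

For $j=1,2,\dots$, run the following two stages.

*Stage 2: target-agnostic exploration.* Set
$$n_1^j=\beta\epsilon_j^{-4/3}k^{5/3}d_W^{2/3}d_X^{1/3}\Big(k^{2/3}d_W^{1/3}\underline\sigma^{-4/3}+\bar\kappa^2\underline\sigma^{-2/3}\Big).$$
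Draw $n_1^j/k$ samples from each column of $V$, hold out half, and obtain $U_j$. Regress on the held-out half and multiply the result on the right by $V^\top$ to get $\hat S$. Regress on the $\dot n_{\rm target}$ target samples to get $\hat T$. Put $\hat A=\hat TF$.

*Stage 3: target-aware exploration.* Let $(\hat\lambda_i,\hat u_i)_{i\le r}$ be the eigenpairs of $\hat A\hat A^\top$ with
$$\hat\lambda_i\ge\gamma_j:=8(kd_W)^{3/2}\sqrt{d_X/n_1^j}.$$
Let $W'$ have columns $w_i'=\hat S^\dagger\hat u_i\hat\lambda_i^{1/2}$. Draw $8\epsilon_j^{-2}\max_l\|w_l'\|^2$ samples from each task $w_i'/\|w_i'\|$, and call the total $n_2^j$. Compute $\tilde B$ by ERM on the Stage 2 and Stage 3 data of this epoch.

**Conventions.** We have fixed four details of the pseudocode in [1].

1. Its free multipliers are set to $\beta_1=\beta_2=\beta$ and $\beta_3=8$.
2. Its analysis treats the estimated subspace as independent of the regression data. Holding out half of each batch ensures this.
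3. Its analysis treats the target regressions as well conditioned. Returning zero on very small samples lets us avoid an extra hypothesis on $\dot n_{\rm target}$.
4. Its warm-up cost has $k^3$ in the pseudocode and $k^{5/2}$ in the formal theorem. We use only lower bounds on $n_0$, so either choice works.

**Choice of subspace oracle.** The simplest choice is the *spectral oracle*. It takes for $U_0$ the top $k$ left singular vectors of $[X_1^\top Y_1,\dots,X_{d_S}^\top Y_{d_S}]$, and then keeps $U_j=U_0$.

The choice in [1] is alternating minimization, with the hypotheses of [6, Theorem 1] assumed at every call. With sufficiently large logarithmic factors, those hypotheses make the error bound of that theorem at most $1/2$. That choice is therefore covered under the same assumption.

### 3.3 Results

Put
$$\Gamma=k^{7/3}d_W^{2/3}\Big(k^{2/3}d_W^{1/3}\underline\sigma^{-4/3}+\bar\kappa^2\underline\sigma^{-2/3}\Big),$$
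and let $J$ be the first epoch with $\epsilon_J^{-2}\ge CD(1+\sigma^2\varepsilon^{-2})$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, let $C$ be a sufficiently large constant, and suppose that*
$$n_{\rm target}\ge C(k+L)\varepsilon^{-2},\qquad \dot n_{\rm target}\ge CL^2(\bar\kappa/s)^2\varepsilon^{-4/3}.$$
*Run Algorithm 1 through epoch $J$ with the spectral oracle. With probability at least $1-\delta$, we have $\mathrm{ER}\le\varepsilon^2$ and*
$$n_{\rm source}=O\Big(\sigma^2(kd_X+L)\,k^*\rho^2\,\varepsilon^{-2}+L^2\,\Gamma d_X\,\varepsilon^{-4/3}+n_0\Big). \tag{2}$$
*With any other subspace oracle, the same conclusion holds with probability at least $1-\delta-\Pr[\text{some }U_j,\ 0\le j\le J,\text{ is not adequate}]$.*

**Comparison of source samples.** By (1), the leading term of (2) is
$$\widetilde O\Big(\sigma^2\big(kd_X+\log(1/\delta)\big)\,k^*\min\{k^*,\kappa^2\}\max_i\|W_i^*\|^2\,\varepsilon^{-2}\Big).$$
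Theorem 4.1 of [1] has $(k^*)^2$ in place of the first $k^*$.

Inequality (1) also gives $k^*\rho^2\le(k^*)^2\max_i\|W_i^*\|^2$. So the minimum can instead be deleted from the bound of [1], an improvement listed there as an open problem. This also covers the formal version in the appendix of [1], which has $\min\{\kappa,k^*\}$. The other two terms of (2) are at most the two lower-order terms of that version, up to logarithms.

**Comparison of target samples.** The requirement on $n_{\rm target}$ is the same up to logarithms. For $\dot n_{\rm target}$, [1] requires
$$\widetilde\Omega\Big(\varepsilon^{-4/3}(k^*)^{2/3}\sqrt k\,\big(d_W^{1/2}\underline\sigma^{-4/3}+k^{-2/3}d_W^{1/6}\bar\kappa^2\underline\sigma^{-1/3}\big)\Big).$$
The second summand alone implies our requirement, because $d_W\ge k$ and $\underline\sigma^{-1/3}\ge s^{-2}$. Thus Theorem 3.1 contains both the informal and the formal theorem of [1].

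## A Analysis of the target-aware algorithm

We use three Gaussian facts. Each fails with probability at most $2e^{-L}$.

- **(G1)** If $g\sim\mathcal N(0,\Sigma)$, then $\|g\|^2\le2\operatorname{tr}\Sigma+3L\|\Sigma\|$ [10, Lemma 1].
- **(G2)** If $m\ge16(q+L)$, all singular values of an $m\times q$ standard Gaussian matrix lie in $[\sqrt m/2,\,2\sqrt m]$ [11, Corollary 5.35].
- **(G3)** If $G\in\mathbb R^{p\times q}$ has independent centered Gaussian columns with covariances at most $aI$, then $\|G\|^2\lesssim a(p+q+L)$. Indeed, $u^\top Gz$ is Gaussian with variance at most $a$ for unit $u,z$. Take a union bound over $1/4$-nets of sizes $9^p$ and $9^q$.

Below, "w.h.p." means outside the failure events of the applications of these facts. We add up their probabilities in Section A.5.

Put $b^2=1+\|T\|^2$. Both $\|S\|_F^2$ and $\|B_W\|_F^2$ are $\Theta(d_W)$, so Assumption 3.2 gives
$$ks^2\lesssim d_W\lesssim k\bar\kappa^2s^2,\qquad \underline\sigma\le\min\{s,\bar\kappa\},\qquad \|A\|_F^2\le b^2\lesssim\min\{\bar\kappa^2,d_W\}. \tag{3}$$

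Let $m_0=n_0/(2d_W)$ be the number of samples per task in each half of the warm-up. By (3), the first summand of $n_0$ gives $m_0s^2\gtrsim\beta d_X$. The second gives $m_0s^2\gtrsim\beta\bar\kappa s\sqrt{kd_W}\gtrsim\beta d_W$. Hence
$$m_0s^2\gtrsim\beta(d_X+d_W),\qquad m_0\gtrsim\beta k. \tag{4}$$

### A.1 Offline training oracles

**Lemma A.1 (Regression).** *Fix $U$ with orthonormal columns and tasks with parameters $\Theta=[\theta_1,\dots,\theta_q]$, each with $m\ge16(k+L)$ samples. Put $v=\sigma^2+\max_i\|\theta_i\|^2$, and fix a matrix $F$ with $\|F\|_F\le1$. The regression oracle returns $U^\top\Theta+E$, where w.h.p.*
$$\|E\|^2\lesssim v(k+q+L)/m,\qquad \|EF\|_F^2\lesssim v(k+L)/m.$$

*Proof.* Let $Z_i=X_iU$. The residual $Y_i-Z_iU^\top\theta_i=X_i(I-UU^\top)\theta_i+\xi_i$ is independent of $Z_i$ and has law $\mathcal N(0,v_iI)$ with $v_i\le v$. Given the $Z_i$, the columns of $E$ are therefore independent with laws $\mathcal N(0,v_i(Z_i^\top Z_i)^{-1})$. By (G2), these covariances are at most $(4v/m)I$.

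The first bound is now (G3). The covariance of $EF$, viewed as a vector, has trace at most $4vk/m$ and norm at most $4v/m$. So (G1) gives the second. ∎

**Lemma A.2 (Spectral oracle).** *The output of the spectral oracle is adequate w.h.p.*

*Proof.* For the task $e_i$, put $\theta_i=B_XSe_i$, $v_i=\sigma^2+\|\theta_i\|^2\lesssim1$ and $c_i=\|Y_i\|^2/(m_0v_i)$. By (G2) and (4), $c_i\in[1/4,4]$.

Given its label $y$, an input has law $\mathcal N(y\theta_i/v_i,\ I-\theta_i\theta_i^\top/v_i)$. Given all labels, we thus have
$$M:=[X_i^\top Y_i/m_0]_{i\le d_S}=B_XS\operatorname{diag}(c_i)+G,$$
where $G$ has independent centered Gaussian columns with covariances at most $(4v_i/m_0)I$. By (G3) and (4), $\|G\|^2\lesssim s^2/C$, so $\|G\|\le s/16$.

The first summand of $M$ has rank $k$, so $\|(I-U_0U_0^\top)M\|=\sigma_{k+1}(M)\le\|G\|$. Also $\sigma_k(S\operatorname{diag}(c_i))\ge s/4$. Therefore
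$$\tfrac s4\|(I-U_0U_0^\top)B_X\|\le\|(I-U_0U_0^\top)(M-G)\|\le2\|G\|\le\tfrac s8 .\qquad∎$$

**Lemma A.3 (ERM).** *Let $\tilde B$ be the output of an epoch, and let $P=I-\tilde B\tilde B^\top$. If task $w$ has $n_w$ samples in this epoch, then w.h.p.*
$$\sum_{w:\ n_w\ge16(d_X+L)}n_w\|P\theta_w\|^2\lesssim\sigma^2D.$$

*Proof.* Let $\Delta_w=\tilde Ba_w-\theta_w$, and let $\Pi_w$ project onto the column space of $X_w$. Comparison with the loss of the true parameters gives $\sum_w\|X_w\Delta_w\|^2\le2\sum_w\langle\Pi_w\xi_w,X_w\Delta_w\rangle$. By Cauchy–Schwarz,
$$\sum_w\|X_w\Delta_w\|^2\le4\sum_w\|\Pi_w\xi_w\|^2 .$$

We bound the right side separately for Stage 2 and Stage 3. Each stage has at most $k$ tasks, and the tasks and budgets are fixed before its samples are drawn. Given the past and the inputs, its vector $(\Pi_w\xi_w)_w$ is centered Gaussian. The covariance has trace at most $\sigma^2kd_X$ and norm at most $\sigma^2$. By (G1), the right side is $\lesssim\sigma^2D$.

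Finally, if $n_w\ge16(d_X+L)$, then (G2) gives $4\|X_w\Delta_w\|^2\ge n_w\|\Delta_w\|^2\ge n_w\|P\theta_w\|^2$. ∎

**Lemma A.4 (Fine-tuning).** *If $n=n_{\rm target}\ge16(k+L)$, then w.h.p.*
$$\mathrm{ER}\lesssim\|PB_XA\|_F^2+\sigma^2(k+L)/n.$$

*Proof.* Let $Z=X\tilde B$ and $H=PB_XA$. Then $\hat a_{w_0}-\tilde B^\top\theta_{w_0}=Z^\dagger(XP\theta_{w_0}+\xi)$. Since $\mathbb E_\nu[P\theta_{w_0}\theta_{w_0}^\top P]=HH^\top$,
$$\mathrm{ER}\le\|H\|_F^2+2\|Z^\dagger XH\|_F^2+2\|Z^\dagger\xi\|^2.$$
Both $XH$ and $\xi$ are independent of $Z$. Given $Z$, the terms $Z^\dagger XH$ and $Z^\dagger\xi$ are centered Gaussian with covariances $H^\top H\otimes(Z^\top Z)^{-1}$ and $\sigma^2(Z^\top Z)^{-1}$. By (G2) and (G1), their squared norms are $\lesssim\|H\|_F^2(k+L)/n$ and $\lesssim\sigma^2(k+L)/n$. ∎

### A.2 Properties of $W'$

The next lemma is deterministic and is the core of the proof. Fix an epoch and drop its index. Let $K$ hold the right singular vectors of $\hat A$ that correspond to $\hat u_1,\dots,\hat u_r$. Then
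$$W'=\hat S^\dagger\hat AK,\qquad \|\hat A(I-KK^\top)\|\le\sqrt\gamma .$$
If $r=0$, then $W'$ and $K$ are empty and products containing them are zero.

**Lemma A.5.** *Suppose that*
$$SVV^\top S^\top\succeq\tfrac14SS^\top, \tag{5}$$
*and that $\hat S=QSVV^\top$ for an invertible $Q$ with $\|Q^{-1}\|\le2$. Put $N=\hat A-QA$ and $\eta=\|N\|_F$. Then the columns of $W'$ lie in the column space of $V$, and*

- **(a)** $\|A-SW'K^\top\|\le2(\sqrt\gamma+\eta)$;
- **(b)** $\|W'\|\le2\rho+4\eta/s$;
- **(c)** $r\le k^*+\eta^2/\gamma$.

*Proof.* Inverting (5) gives, for every $z\in\mathbb R^k$,
$$\|(SV)^{-1}z\|\le2\|S^\dagger z\|\le2\|z\|/s. \tag{6}$$
Since $\hat S^\dagger=V(SV)^{-1}Q^{-1}$, we have
$$W'=V(SV)^{-1}(A+Q^{-1}N)K.$$
This gives the claim about the columns and, with (6), part (b).

It also gives $SW'=Q^{-1}\hat AK$. Hence $A-SW'K^\top=Q^{-1}\big(\hat A(I-KK^\top)-N\big)$, which proves (a).

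Finally, $QA$ has rank $k^*$. By Eckart–Young, $(r-k^*)\gamma\le\sum_{i>k^*}\sigma_i(\hat A)^2\le\eta^2$, which proves (c). ∎

### A.3 Warm-up and target-agnostic exploration

From now on, suppose that $U_0,\dots,U_J$ are adequate. Then $R_j=U_j^\top B_X$ satisfies $R_j^\top R_j\succeq\frac34I$.

For a given epoch, put
$$\tau=s^2\epsilon^2n_1/k.$$
Section A.4 will show that the Stage 2 samples alone take care of any part of the target whose squared norm is $O(\tau)$.

**Lemma A.6.** *In each epoch $j\le J$, w.h.p. the hypotheses of Lemma A.5 hold, with*
$$\gamma\le\tau,\qquad \eta^2\lesssim\tau,\qquad b^2\eta^2\lesssim\tau\gamma .$$

*Proof.* **Warm-up.** By Lemma A.1 and (4), $\hat S_0=R_0S+E_0$ with $\|E_0\|^2\lesssim(d_W+L)/m_0\lesssim s^2/C$. So $\|E_0\|\le s/4$. Since $\hat S_0(I-VV^\top)=0$,
$$\|S(I-VV^\top)\|=\|R_0^{-1}E_0(I-VV^\top)\|\le s/2.$$
Thus $SVV^\top S^\top\succeq SS^\top-\frac{s^2}4I$, which implies (5) and hence (6).

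**Budgets.** Put $h=(kd_X\epsilon^2)^{2/3}\le kd_X$. The definitions become
$$n_1=\frac{\beta\Gamma d_X}{h},\qquad \tau=\frac{s^2\beta\Gamma\sqrt h}{k^2},\qquad \gamma=8(kd_W)^{3/2}\sqrt{\frac h{\beta\Gamma}} .$$
By (3), the two summands of $\Gamma$ give $\Gamma\ge k^3d_Ws^{-4/3}$ and $\Gamma\gtrsim k^3\bar\kappa^2$. The first bound yields $\gamma/\tau\le8/(k\beta^{3/2})\le1$. The second yields
$$n_1\gtrsim\beta k^3d_X\bar\kappa^2/h,\qquad \tau\gamma\gtrsim hs^2k\,d_W^{3/2}\bar\kappa . \tag{7}$$
By the choice of $J$, the last value of $h$ satisfies
$$1\le 1/h_J\lesssim CL\varepsilon^{-4/3}. \tag{8}$$
So the hypothesis of the theorem gives $\dot n_{\rm target}\gtrsim L\bar\kappa^2/(s^2h)$ in every epoch $j\le J$.

**Source estimate.** By (7), $n_1\gtrsim\beta k^2\bar\kappa^2/\min\{1,h\}$. Apply Lemma A.1 with $m=n_1/(2k)$ and $v\le\sigma^2+\|S\|^2\lesssim\bar\kappa^2s^2$. It gives
$$\hat S=(R_jSV+E)V^\top,\qquad \|E\|^2\lesssim\bar\kappa^2s^2k^2L/n_1\lesssim s^2\min\{1,h\}/C .$$
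By (6), $\|E(SV)^{-1}\|\le\frac14\min\{1,\sqrt h\}$. Now choose
$$Q=R_j+E(SV)^{-1}.$$
Then $\hat S=QSVV^\top$ exactly, and $\sigma_k(Q)\ge\frac{\sqrt3}2-\frac14\ge\frac12$.

**Target estimate.** We claim that
$$\|(\hat T-R_jT)F\|_F^2\lesssim b^2\min\{1,\ kLd_W/\dot n_{\rm target}\}.$$
If each target task has at least $16(k+L)$ samples, this follows from Lemma A.1, since $U_j$ is independent of the target data and $v\lesssim b^2$. Otherwise $\hat T=0$, the left side is at most $b^2$, and the minimum is $\gtrsim1$.

We have $N=(\hat T-R_jT)F-E(SV)^{-1}A$. Using (3) and the lower bound on $\dot n_{\rm target}$, we obtain
$$\eta^2\lesssim\min\{b^2,\ hs^2kd_W\}.$$
By (3), $b^2\lesssim\bar\kappa\sqrt{d_W}$, so (7) gives $b^2\eta^2\lesssim\tau\gamma$. Finally, $\eta^4\lesssim b^2\eta^2\lesssim\tau\gamma\le\tau^2$. ∎

### A.4 Excess risk analysis

Work in epoch $J$. Let $m_1=n_1/k$ and $m_2=8\epsilon^{-2}\max_i\|w_i'\|^2$ be the per-task budgets, with $m_2=0$ if $r=0$. Let $\tilde W$ be $W'$ with its columns normalized. By (7) and (8), $m_1\ge16k(d_X+L)$. We claim that
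$$m_1\|PB_XSV\|_F^2\lesssim\sigma^2D,\qquad m_2\|PB_XS\tilde W\|_F^2\lesssim\sigma^2D. \tag{9}$$

Lemma A.3 gives the first bound. It also gives the second when $m_2\ge16(d_X+L)$. Otherwise $km_2\le m_1$. The second bound then follows from the first, because $\tilde W$ has at most $k$ columns, each a unit vector in the column space of $V$.

By the definition of $m_2$, (9) implies $\|PB_XSW'\|_F^2\lesssim\sigma^2D\epsilon^2$. Now write
$$A=SW'K^\top+SV\cdot(SV)^{-1}(A-SW'K^\top).$$
Combining (9), (6), Lemma A.5(a) and Lemma A.6,
$$\|PB_XA\|_F^2\lesssim\sigma^2D\Big(\epsilon^2+\frac{\gamma+\eta^2}{m_1s^2}\Big)\lesssim\sigma^2D\Big(\epsilon^2+\frac{\tau}{m_1s^2}\Big)=2\sigma^2D\epsilon^2\le\frac{2\varepsilon^2}C .$$
Lemma A.4 and the hypothesis on $n_{\rm target}$ give $\mathrm{ER}\lesssim\varepsilon^2/C$. Hence $\mathrm{ER}\le\varepsilon^2$ for large $C$.

### A.5 Sample complexity analysis

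Fix an epoch $j\le J$, and recall that $r\le k$ and $\rho\le b/s$. By Lemma A.5(b), (c) and Lemma A.6,
$$n_2\lesssim\frac r{\epsilon^2}\Big(\rho^2+\frac{\eta^2}{s^2}\Big)\le\frac{k^*\rho^2}{\epsilon^2}+\frac{b^2\eta^2/\gamma+k\eta^2}{s^2\epsilon^2}\lesssim\frac{k^*\rho^2}{\epsilon^2}+\frac{k\tau}{s^2\epsilon^2}=\frac{k^*\rho^2}{\epsilon^2}+n_1 .$$
Both terms on the right grow geometrically in $j$. Summing over the epochs gives
$$n_{\rm source}\lesssim n_0+n_1^J+CD(1+\sigma^2\varepsilon^{-2})k^*\rho^2 .$$
By (3), (7) and (8), we have $CDk^*\rho^2\lesssim\beta k^2d_X\bar\kappa^2\lesssim n_1^J$. By (8), $n_1^J\lesssim C^2L^2\Gamma d_X\varepsilon^{-4/3}$. This proves (2).

It remains to count failures. We applied (G1)–(G3) $O(d_WJ)$ times. Adequacy entered only the deterministic steps, so we never conditioned on it. Since $J\le\epsilon_J^{-2}\lesssim d_Xd_WL^2\varepsilon^{-2}$, the total failure probability is $\lesssim d_Xd_W^2\varepsilon^{-2}L^2e^{-L}$. This is at most $\delta$ for large $C$. For the spectral oracle, the count includes the events of Lemma A.2, which guarantee adequacy. This completes the proof of Theorem 3.1. ∎

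## B Limitations

As in [1], the argument needs Gaussian inputs, a ball of source tasks, and known bounds $\bar\kappa$ and $\underline\sigma$. We do not verify the hypotheses of alternating minimization in each epoch; the spectral oracle makes that unnecessary. We kept the exploration budgets of [1] in order to recover its theorem, and we do not claim that they, or the bound (2), are optimal.
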